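# Lossy Source Transmission over the Degraded Gaussian Relay Channel: Exact Distortion at Matched Bandwidth above a Power Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is to be reproduced across a relay channel whose relay observes correlated side information. An analog-digital decode-and-forward scheme is given for discrete and Gaussian memoryless models. Apart from degenerate boundary cases, it contains the joint decode-and-forward (jDF) scheme of Gündüz, Erkip, Goldsmith and Poor. The physically degraded Gaussian relay channel is then studied, with jointly Gaussian observations, squared-error distortion and no side information at the destination. For this model, a lower bound on distortion strictly above the cut-set bound is proved. With one channel use per source sample, the new scheme attains this bound for every relay power once the source-relay signal-to-noise ratio reaches an explicit threshold. Below the threshold, it does so for all sufficiently small and all sufficiently large relay powers. For the same model and every bandwidth ratio, a necessary and sufficient condition for the optimality of jDF is obtained.

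## I. Introduction

A sensor that relays a neighbor's measurement often has a correlated measurement of its own. It can use this side information to decode the neighbor's signal, and it can also pass the side information on to the access point. The second use has a price. The relay spends part of the channel on its own observation noise, and the neighbor, which does not know that noise, cannot transmit coherently with it. The best balance between the two uses is a joint source-channel coding question for the relay channel of Cover and El Gamal [1].

For lossless reproduction, necessary and sufficient conditions are known under degradedness assumptions [2]–[4], and correlation-preserving versions of decode-and-forward have been developed for multiple-access relay channels [5]. Less is known in the lossy case. Gündüz, Ng, Erkip and Goldsmith [6] compared several Gaussian schemes with the cut-set bound. The closest work to this paper is that of Gündüz, Erkip, Goldsmith and Poor [7]. Their main theorem gives the distortion achievable by joint source-channel decode-and-forward (jDF), and they add three Gaussian refinements, called hjDF, pjDF and hpjDF. These schemes generally leave a gap to the cut-set bound. Cuff, Su and El Gamal [8] gave inner and outer bounds for the related cascade of noiseless links.

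In this paper, we strengthen the theorem of [7] by letting both channel inputs depend directly on the current observations (Theorem 3.1). We then consider the quadratic Gaussian problem over the physically degraded channel, without side information at the destination, and prove the following.

- A lower bound on distortion that is strictly stronger than the cut-set bound holds for every bandwidth ratio (Theorem 4.1).
- At matched bandwidth, the new scheme meets this bound above an explicit source-power threshold (Theorem 4.2). For example, if the noise variance at the destination is at least twice that at the relay, a source-relay signal-to-noise ratio of 13/12 suffices for all correlations and relay powers.
- For every bandwidth ratio, one inequality decides whether jDF is optimal (Theorem 4.3).

Where Theorem 4.2 applies and jDF is not optimal, the three refinements in [7] are strictly suboptimal as well (Proposition 5.1). Corollary 5.1 gives the consequences for the channel with independent noises used in [6], [7].

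Several ingredients come from earlier work. Using one codeword for both quantization and transmission is the hybrid coding of Lapidoth and Tinguely [9] and of Minero, Lim and Kim [10]. Lee and Chung [11] give a general framework for combining such codes with relaying. We tune the analog part so that a genie's information becomes useless, as Tian, Diggavi and Shamai [12] did for a broadcast problem. The converse rests on Courtade's strong entropy power inequality [13]. Like Oohama's converse for the CEO problem [14], it tracks the information spent on observation noise.

## II. System Model

We use the model of [7]. The triples $(S_{1,i},S_{2,i},S_{3,i})$ are independent and identically distributed (i.i.d.). The source terminal, the relay and the destination observe $S_1^m$, $S_2^m$ and $S_3^m$, respectively. They share $n$ uses of a memoryless channel $p(y,y_1|x_1,x_2)$, with inputs

$$X_1^n=f_1(S_1^m),\qquad X_{2,i}=f_{2,i}(Y_1^{i-1},S_2^m).$$

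The destination forms $\hat S_1^m$ from $(Y^n,S_3^m)$. The bandwidth ratio $b=n/m$ is a positive rational number. The distortion measure $d$ and the input costs $\gamma_1,\gamma_2$ are nonnegative and real-valued. Either all alphabets are finite, or the model is Gaussian with quadratic distortion and costs. Logarithms are natural.

**Definition 2.1.** Distortion $D$ is *achievable* for $(b,\Gamma_1,\Gamma_2)$ if, for each $\epsilon>0$, some code with $n/m=b$ satisfies

$$\frac1n\sum_{i=1}^n \mathbb E\,\gamma_\nu(X_{\nu,i})\le\Gamma_\nu\quad(\nu=1,2),\qquad \frac1m\sum_{i=1}^m\mathbb E\,d(S_{1,i},\hat S_{1,i})\le D+\epsilon .$$

The infimum of the achievable distortions is $D_{min}$.

By *feedback* we mean that $X_{2,i}$ may also depend on $Y^{i-1}$. The source terminal never receives feedback.

## III. Analog-Digital Decode-and-Forward (adDF)

The jDF theorem [7] uses a description $Z$ with $Z-S_1-(S_2,S_3)$ and an input law $p(x_1,x_2)$ that meets the cost constraints. It states that the distortion of any estimate based on $(Z,S_3)$ is achievable if

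$$I(S_1;Z|S_2)\le bI(X_1;Y_1|X_2),\qquad I(S_1;Z|S_3)\le bI(X_1,X_2;Y).\tag{1}$$

In jDF the channel carries only quantization indices. In adDF, each transmitter also feeds its current observation into the channel, and the destination uses the channel output in its estimate. Write $b=l/k$ with positive integers $k,l$. Boldface denotes a block of $k$ source symbols or $l$ channel symbols, and distortion and cost are averaged over the block.

**Theorem 3.1.** *Distortion $D$ is achievable for $(b,\Gamma_1,\Gamma_2)$ if there are random variables $U,V$, with values in finite sets or Euclidean spaces, such that:*

1. *$V$ is independent of the sources, and $U-(V,\mathbf S_1)-(\mathbf S_2,\mathbf S_3)$ is a Markov chain;*
2. *for some functions $x_1,x_2$, the inputs $\mathbf X_1=x_1(U,V,\mathbf S_1)$ and $\mathbf X_2=x_2(V,\mathbf S_2)$ satisfy $\mathbb E\gamma_\nu(\mathbf X_\nu)\le\Gamma_\nu$;*
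3. *$\mathbb E\,d(\mathbf S_1,\phi(U,V,\mathbf Y,\mathbf S_3))\le D$ for some function $\phi$;*
4. *the following mutual informations are finite, and*

$$I(U;\mathbf S_1|V)<I(U;\mathbf Y_1,\mathbf S_2|V),\tag{2}$$

$$I(U;\mathbf S_1|V)<I(U,V;\mathbf Y,\mathbf S_3).\tag{3}$$

To recover jDF, take $V=\mathbf X_2$ and $U=(\mathbf Z,\mathbf X_1)$, with i.i.d. input pairs independent of the sources and of $\mathbf Z$. Then (2) and (3) become (1) with strict inequalities. If both right-hand sides of (1) are positive, equality is covered too, by leaving one of the $k$ samples undescribed and letting $k\to\infty$.

*Proof.* Regarding blocks as letters, we may assume $k=l=1$. Choose $I(U;S_1|V)<R_0<R<R'$, with $R'$ below both right-hand sides of (2) and (3). Since

$$I(U,V;Y,S_3)=I(U,V;S_3)+I(U,V;Y|S_3)\le I(U;S_1|V)+I(X_1,X_2;Y),$$

condition (3) implies $I(X_1,X_2;Y)>0$. Fix an integer $L$ with $L\,I(X_1,X_2;Y)>R$. We use $K+L+1$ blocks, each of length $n$, and put $M=\lceil e^{nR}\rceil$.

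*Codebooks.* Independently for each block $j\le K$, draw $M$ sequences $V_j^n(w)$ i.i.d. from $p(v)$. For each $w$, draw $M$ sequences $U_j^n(w'|w)$ by passing $V_j^n(w)$ through $p(u|v)$.

*Encoding.* We use the likelihood encoder [15]. Let $w_0=1$. In block $j$, let $\ell(w')$ be the density of

$$\prod_i p\big(s_{1,i}\,\big|\,U_{j,i}(w'|w_{j-1}),V_{j,i}(w_{j-1})\big)$$

with respect to $\prod_i p(s_{1,i})$, evaluated at the current source block. The source terminal picks $w_j$ with probability proportional to $\ell(w_j)$, or arbitrarily if all the values vanish. It applies $x_1$ letter by letter to $U_j^n(w_j|w_{j-1})$, $V_j^n(w_{j-1})$ and the source block. The relay applies $x_2$ to its side information and to $V_j^n(w_{j-1})$, using its estimate of $w_{j-1}$.

In the next $L$ blocks, the two terminals send $w_K$ jointly with a random channel code drawn from $p(x_1,x_2)$. In the last block, each sends a symbol of least cost $\gamma_\nu^0$. Any block whose average cost would exceed $\Gamma_\nu+(\Gamma_\nu-\gamma_\nu^0)/(K+L)$ is replaced by least-cost symbols. The cost constraints then hold for every realization.

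*Decoding.* After block $j$, the relay looks for the unique $w'$ for which the information density between $U_j^n(w'|w_{j-1})$ and $(Y_1^n,S_2^n)$, given $V_j^n(w_{j-1})$, exceeds $nR'$.

The destination decodes $w_K$ and then works backward. Knowing $w_j$, it takes for $w_{j-1}$ the unique $w$ for which the information density between $(U_j^n(w_j|w),V_j^n(w))$ and the pair $(Y^n,S_3^n)$ of block $j$ exceeds $nR'$. It applies $\phi$ in the first $K$ blocks and outputs a constant in the others.

*Analysis.* Consider the system in which the relay is told the true indices and no block is replaced. The actual system agrees with it unless a decoding test fails or a cost limit is exceeded in it. We compare it with an ideal experiment, in which $w_j$ is uniform and independent of the codebooks and the past, and the source block is generated from the selected codewords through $p(s_1|u,v)$.

By Bayes' rule, the conditional law of $w_j$ given the source block, the codebook and $w_{j-1}$ is the same in both experiments. They differ only in the conditional law of each source block, which in the ideal experiment has density $M^{-1}\sum_{w'}\ell(w')$ with respect to the true law.

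We use the standard soft-covering estimate (see [16]). Under the true law, given the source block and $V_j^n(w_{j-1})$, the $\ell(w')$ are i.i.d. with mean one. Truncating them at $e^{nR_0}$ and bounding the variance of the truncated average gives

$$\mathbb E\Big|\frac1M\sum_{w'}\ell(w')-1\Big|\le\sqrt{e^{nR_0}/M}+2\,\mathbb E\big[\ell\,1\{\ell>e^{nR_0}\}\big].$$

The last expectation is the probability that a sum of $n$ i.i.d. information densities of mean $I(U;S_1|V)$ exceeds $nR_0$. Both terms therefore vanish. For fixed $K$, so does the total variation distance between the two experiments.

In the ideal experiment, the true codewords, sources and channel variables of each block are i.i.d. with the law in the theorem. By the law of large numbers, the true indices pass their tests and the cost limits are met with probability tending to one. (If $\Gamma_\nu=\gamma_\nu^0$, the input has least cost almost surely.) A wrong candidate at the relay is independent of $(Y_1^n,S_2^n)$ given $V_j^n(w_{j-1})$. A wrong candidate at the destination is independent of $(Y^n,S_3^n)$. By Markov's inequality, each passes with probability at most $e^{-nR'}$, and $Me^{-nR'}\to0$. The code for $w_K$ is reliable by the choice of $L$.

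Hence, in the actual system, the empirical distortion of the first $K$ blocks converges in probability to $\mathbb E\,d(S_1,\phi)\le D$. For finite alphabets it is bounded. In the Gaussian case, we replace by zero any reconstructed block of average energy above $\mathbb E\|\phi\|^2+1$, which makes the distortion uniformly integrable. In both cases the expectations converge. We fix a realization of the codebooks and of the encoder's randomness that is no worse than the average, and let $n\to\infty$ and then $K\to\infty$. ∎

## IV. The Quadratic Gaussian Case

Let $S_1,S_2$ be jointly Gaussian with zero means, unit variances and correlation $0<\rho<1$. As in the Gaussian part of [7], the destination has no side information. The channel is the physically degraded Gaussian relay channel [1],

$$Y_{1,i}=X_{1,i}+Z_{1,i},\qquad Y_i=Y_{1,i}+X_{2,i}+Z_{2,i}.\tag{4}$$

The noises are independent and white with variances $N_1,N_2>0$, and the power limits are $P_1,P_2>0$. Put

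$$N=N_1+N_2,\qquad s=\frac{\rho^2}{1-\rho^2},\qquad \tau=\frac{\rho^2N_1}{N_2}.$$

We write $S=S_1$ and rescale $S_2$ to $T=\sqrt s\,S+W$, where $W\sim\mathcal N(0,1)$ is independent of $S$. For $0\le\kappa\le\sqrt{P_1/P_2}$ and $q\ge0$, define

$$P'=P_1-\kappa^2P_2,\qquad G_1=1+\frac{P'}{N_1},\qquad G_2=1+\frac{P_1+P_2+2\kappa P_2}{N},$$

$$A(\kappa,q)=(1+s)G_1^b-s\Big(1+\frac q{N_2}\Big)^{-b},\qquad B(\kappa,q)=G_2^b\Big(1+\frac qN\Big)^{-b},$$

and

$$J^*=\max_{\kappa,q}\ \min\{A(\kappa,q),B(\kappa,q)\}.\tag{5}$$

The maximum exists because $B\to0$ uniformly in $\kappa$ as $q\to\infty$. Here $\kappa\sqrt{P_2/P_1}$ is the correlation of the channel inputs, and $q$ measures how much of the relay's observation noise reaches the destination.

With Gaussian inputs and a Gaussian description of distortion $1/J$, the conditions (1) read $J+s\le(1+s)G_1^b$ and $J\le G_2^b$. Thus

$$D_{jDF}=1/J_0,\qquad J_0=\max_\kappa\ \min\{A(\kappa,0),B(\kappa,0)\}.$$

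As $\kappa$ grows, $A(\kappa,0)$ decreases strictly to 1, while $B(\kappa,0)>1$ increases strictly. The maximizer $\kappa_0$ is therefore unique and smaller than $\sqrt{P_1/P_2}$. Moreover,

$$1<J_0=A(\kappa_0,0)\le B(\kappa_0,0),\tag{6}$$

with equality on the right if $\kappa_0>0$.

### A. A Lower Bound on the Distortion

**Theorem 4.1.** *For the channel (4) and every $b$, with or without feedback, $D_{min}\ge1/J^*$.*

We use the following case of Courtade's inequality [13, Theorem 2]. Let $X$ be a random vector in $\mathbb R^m$ with finite second moments, and let $W^m$ be standard Gaussian and independent of $(X,Q)$. If $X-(X+W^m,Q)-Y$ is a Markov chain, then

$$e^{\frac2m[h(X+W^m|Q)-I(X;Y|Q)]}\ \ge\ e^{\frac2m[h(X|Q)-I(X+W^m;Y|Q)]}+2\pi e.\tag{7}$$

**Lemma 4.1.** *Suppose that $W^m$ is independent of $(S^m,Q)$, that $S^m-(T^m,Q)-Y^n$ is a Markov chain, and that $I(S^m;Q)$ and $I(T^m;Y^n|Q)$ are finite. If $S^m$ can be estimated from $(Q,Y^n)$ with distortion $D$, then*

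$$\frac1D+s\,e^{-\frac2mI(T^m;Y^n|S^m,Q)}\le(1+s)\,e^{\frac2mI(S^m;Q|T^m)}.$$

*Proof.* Apply (7) to $X=\sqrt s\,S^m$ and multiply by $e^{-\frac2mh(S^m|Q,Y^n)}$. The Markov chain gives $I(T^m;Y^n|Q)-I(S^m;Y^n|Q)=I(T^m;Y^n|S^m,Q)$, so

$$e^{\frac2m[h(T^m|Q)-h(S^m|Q)]}\ge s\,e^{-\frac2mI(T^m;Y^n|S^m,Q)}+2\pi e\,e^{-\frac2mh(S^m|Q,Y^n)}.$$

The last term is at least $1/D$. On the left,

$$h(T^m|Q)-h(S^m|Q)=h(W^m)-h(S^m|T^m,Q)=\tfrac m2\log(1+s)+I(S^m;Q|T^m).\qquad∎$$

*Proof of Theorem 4.1.* Take a code with feedback and distortion $D$. The symbol $X_{2,i}$ is a function of $(T^m,Y_1^{i-1},Z_2^{i-1})$. Put $\kappa=(nP_2)^{-1}\sum_i\mathbb E[X_{1,i}X_{2,i}]$. Then $\kappa^2\le P_1/P_2$ and $n^{-1}\sum_i\mathbb E(X_{1,i}-\kappa X_{2,i})^2\le P'$. Since $Z_2^n$ is independent of $(T^m,Y_1^n)$,

$$h(Y_1^n|T^m)=\sum_ih(Y_{1,i}|Y_1^{i-1},T^m,Z_2^n)\le\sum_ih(Y_{1,i}-\kappa X_{2,i}).$$

The Gaussian maximum-entropy bound and Jensen's inequality now give

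$$I(S^m;Y_1^n|T^m)\le\tfrac n2\log G_1,\qquad h(Y^n)\le\tfrac n2\log(2\pi eNG_2).\tag{8}$$

Both bounds remain true with $|\kappa|$ in place of $\kappa$, so we may take $\kappa\ge0$.

The chain rule gives $h(Y^n|S^m,T^m,Y_1^n)=\frac n2\log(2\pi eN_2)$. We can therefore define $q\ge0$ by

$$h(Y^n|S^m,Y_1^n)=\tfrac n2\log\big(2\pi e(N_2+q)\big),\tag{9}$$

and then $I(T^m;Y^n|S^m,Y_1^n)=\frac n2\log(1+q/N_2)$. Lemma 4.1 applies with $Q=Y_1^n$, because $Y_1^n=f_1(S^m)+Z_1^n$ and $Y^n$ is a function of $(T^m,Y_1^n,Z_2^n)$. Together with (8), it yields $1/D\le A(\kappa,q)$.

It remains to show that the same $q$ is charged at the destination. Let

$$F_i=(S^m,Y^{i-1},Z_1^{i-1}),\qquad h_i=h(X_{2,i}+Z_{2,i}|F_i).$$

By causality, $(Z_{1,i},\dots,Z_{1,n})$ is independent of $(F_i,X_{2,i},Z_{2,i})$. Hence $h(Y_i|Y^{i-1},S^m,Y_1^n)=h_i$, and $\sum_ih_i$ equals the entropy in (9). Since $F_i$ determines $X_{1,i}$, the conditional entropy power inequality gives

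$$h(Y_i|S^m,Y^{i-1})\ge h(Y_i|F_i)\ge\tfrac12\log\big(e^{2h_i}+2\pi eN_1\big).$$

The right-hand side is convex in $h_i$. Summing over $i$ and applying Jensen's inequality, we obtain $h(Y^n|S^m)\ge\frac n2\log(2\pi e(N+q))$. With (8),

$$\tfrac m2\log\frac1D\le I(S^m;Y^n)\le\tfrac n2\log\frac{NG_2}{N+q},\tag{10}$$

which is $1/D\le B(\kappa,q)$. ∎

### B. adDF with Gaussian Codebooks

The bound $1/D\le A$ was obtained by revealing $Y_1^n$ to the destination. To meet it, we let the relay send $T$ uncoded and give the source input an analog component $aS$. The slope $a$ is chosen so that, once the codewords are known, $Y_1$ says nothing about $S$ beyond what $Y$ says.

Given $\kappa$, $q$ and a target precision (inverse distortion) $J\ge1$, put $\lambda=\min\{1,b\}$, $c=\sqrt q$, $\eta=N_2/(N_2+q)$, and

$$a=\frac{c\sqrt s\,N_1}{N_2+q},\quad g=\frac{\kappa c(1+s)}{\sqrt s},\quad t=P'-\frac{g^2}{1+s},\quad u=J-1-s(1-\eta)-\frac{a^2}{N_1}.$$

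Since $a+c\sqrt s=c\sqrt s\,(N+q)/(N_2+q)$, we have $(a+c\sqrt s)^2/(N+q)=a^2/N_1+s(1-\eta)$. Consequently,

$$1+u+\frac{(a+c\sqrt s)^2}{N+q}=J,\qquad 1+u+s+\frac{a^2}{N_1}=J+s\eta.\tag{11}$$

**Proposition 4.1.** *Distortion $1/J$ is achievable over (4) without feedback if*

$$(1+s)q\le P_2,\qquad t>0,\qquad tu\ge(a-g)^2,\tag{12}$$

*and*

$$(J+s)^{1-\lambda}(J+s\eta)^\lambda\le(1+s)G_1^b,\qquad J\Big(1+\frac qN\Big)^\lambda\le G_2^b.\tag{13}$$

*Proof.* We apply Theorem 3.1. Let $\mu_1$ and $\mu_2$ be the right-hand sides of (2) and (3) minus their left-hand sides. Omitting boldface, the chain rule gives

$$\mu_1=I(S,U;Y_1,T|V)-I(S;U,Y_1,T|V),\qquad \mu_2=I(S,U,V;Y)-I(S;U,V,Y).$$

We pair $\lambda k=\min\{k,l\}$ source samples with channel uses. The pairs and the unpaired letters receive independent auxiliary variables, so their contributions to $\mu_1$ and $\mu_2$ add.

For a pair, take $V\sim\mathcal N(0,P_2-(1+s)q)$, $\Xi\sim\mathcal N(0,t)$ and $\Xi'\sim\mathcal N(0,1)$, independent of each other and of the sources. Let $U=(U_1,U_2)$, where

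$$U_1=(g-a)S+\Xi,\qquad U_2=\sqrt{u-(a-g)^2/t}\;S+\Xi',$$

and set

$$X_1=aS+U_1+\kappa V,\qquad X_2=cT+V.$$

These variables are well defined by (12). The difference

$$X_1-\kappa X_2=g\Big(S-\frac{\sqrt s}{1+s}T\Big)+\Xi$$

is independent of $(T,V)$ and has variance $P'$. Hence the input powers are $P_1$ and $P_2$, and

$$\operatorname{Var}(Y_1|T,V)=N_1G_1,\qquad \operatorname{Var}(Y)=NG_2,\qquad \operatorname{Var}(Y|S,U,V)=N+q.$$

Given $(U,V)$, the source has precision $1+u$. The relay further observes $T$ and $aS+Z_1$, and the destination further observes $(a+c\sqrt s)S+cW+Z_1+Z_2$. By (11), their precisions are $J+s\eta$ and $J$, respectively. A pair therefore has distortion $1/J$ and contributes

$$\tfrac12\log\frac{(1+s)G_1}{J+s\eta}\ \text{ to }\mu_1,\qquad \tfrac12\log\frac{G_2}{J(1+q/N)}\ \text{ to }\mu_2.$$

For an unpaired source sample, take $U=\sqrt{J-1}\,S+\Xi'$. Its distortion is $1/J$, and it contributes $\frac12\log\frac{1+s}{J+s}$ and $-\frac12\log J$. For an unpaired channel use, take $V=X_2\sim\mathcal N(0,P_2)$ and $U=X_1$, where $X_1-\kappa X_2\sim\mathcal N(0,P')$ is independent of $V$. It contributes $\frac12\log G_1$ and $\frac12\log G_2$. Adding the contributions shows that (13) is equivalent to $\mu_1,\mu_2\ge0$.

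To make both inequalities strict, add an independent $\mathcal N(0,\epsilon)$ variable to each $X_1$ and include it in $U$. This increases $\mu_1$ and $\mu_2$ and leaves the distortion unchanged. The power constraint is restored by time-sharing with silence, for a fraction of time that vanishes with $\epsilon$. ∎

### C. The Minimum Distortion at Matched Bandwidth

**Theorem 4.2.** *Consider the channel (4) with $b=1$, with or without feedback. If*

$$\frac{P_1}{N_1}\ \ge\ \frac34\sqrt\tau+\frac\tau3,\tag{14}$$

*then for every $P_2>0$,*

$$\frac1{D_{min}}=\max_{\substack{0\le\kappa\le\sqrt{P_1/P_2}\\ q\ge0}}\min\left\{1+\frac{(1+s)(P_1-\kappa^2P_2)}{N_1}+\frac{sq}{N_2+q},\ \frac{N+P_1+P_2+2\kappa P_2}{N+q}\right\},$$

*and adDF achieves $D_{min}$. If (14) fails, the same conclusions hold for all sufficiently small and all sufficiently large $P_2$, the other parameters being fixed.*

*Proof.* The right-hand side is $J^*$. By Theorem 4.1, it suffices to verify (12) and (13) for $J=J^*$ at a maximizer $(\kappa,q)$. If $q=0$, then $\kappa=\kappa_0$, $a=g=0$, $t=P'>0$ and $u=J-1>0$, so both hold.

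Suppose that $q>0$. Since $A$ increases strictly and $B$ decreases strictly in $q$, we have $A=B=J$, which gives (13). We check (12) in three steps.

*Step 1: a bound on $\kappa$.* In the direction $(d\kappa,dq)=-(1,z)$, the derivatives of $A$ and $B$ are

$$\frac{2(1+s)\kappa P_2}{N_1}-\frac{s\eta^2z}{N_2}\qquad\text{and}\qquad\frac{Jz-2P_2}{N+q}.$$

Both are positive if $2P_2/J<z<2\kappa P_2/(\tau\eta^2)$. No such $z$ can exist at a maximizer, so

$$\kappa J\le\tau\eta^2.\tag{15}$$

In particular, $\kappa\le\tau\eta^2$. The equation $B=J$ reads

$$N+P'+(1+\kappa)^2P_2=J(N+q),\tag{16}$$

and $N+q=N_1+N_2/\eta$. Therefore

$$\frac{\kappa^2P_2}{N_1}\le\frac{\kappa}{(1+\kappa)^2}\,\kappa J\Big(1+\frac{N_2}{N_1\eta}\Big)\le\frac{\kappa}{(1+\kappa)^2}\big(\tau\eta^2+\rho^2\eta\big)\le\frac{\tau\eta^2}4+\frac{\sqrt\tau\,\eta^2}2.\tag{17}$$

The last step uses $\kappa/(1+\kappa)^2\le1/4$ for the first term, and $\kappa/(1+\kappa)^2\le\sqrt\kappa/2\le\sqrt\tau\,\eta/2$ for the second.

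*Step 2: a sufficient condition for (12).* Put $\sigma=P'/N_1$, $\theta=\sqrt{\tau\eta(1-\eta)}>0$ and $\zeta=g/a$. The definitions give $a^2=(1+s)N_1\theta^2$ and $\zeta=\kappa/(\tau\eta)$, so $0\le\zeta\le1$ by (15). Using $A=J$, we find

$$t=N_1(\sigma-\zeta^2\theta^2),\qquad u=(1+s)(\sigma-\theta^2),\qquad (a-g)^2=(1+s)N_1\theta^2(1-\zeta)^2.$$

Assume that

$$\sigma\ge\theta+\theta^2.\tag{18}$$

Then $t\ge N_1\theta>0$ and $u\ge(1+s)\theta$, so $tu\ge(a-g)^2$.

For the remaining condition in (12), expanding the square gives

$$P'+(1+\kappa)^2(1+s)q=(g+c\sqrt s)^2+q+t.$$

We subtract this from (16) and substitute $J(N+q)=(1+u)(N+q)+(a+c\sqrt s)^2$ from (11). The result is

$$\begin{aligned}(1+\kappa)^2\big(P_2-(1+s)q\big)&=u(N+q)+(a+c\sqrt s)^2-(g+c\sqrt s)^2-t\\&\ge uN_1+a^2-g^2-t=st>0.\end{aligned}$$

Here we used $a\ge g\ge0$ and $uN_1+a^2=(1+s)P'=(1+s)t+g^2$. Thus (18) implies (12).

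*Step 3: verifying (18).* By (17), condition (18) holds whenever

$$\frac{P_1}{N_1}\ge\psi(\eta):=\sqrt\tau\Big(\sqrt{\eta(1-\eta)}+\frac{\eta^2}2\Big)+\tau\Big(\eta-\frac34\eta^2\Big).$$

Since $\sqrt{\eta(1-\eta)}\le\eta(1-\eta)+\frac14$, the first bracket is at most $\frac14+\eta-\frac12\eta^2\le\frac34$. The second bracket is at most $\frac13$. Hence (14) implies (18).

Now drop (14). We always have $J\le(1+s)(1+P_1/N_1)$, and (16) gives $N+q\ge P_2/J$. So for maximizers with $q>0$, $\eta\to0$ and $\psi(\eta)\to0$ as $P_2\to\infty$. This proves the claim for large $P_2$.

Finally, $q>0$ implies $\kappa\le\tau$, and hence

$$1+\frac{P_1-\tau^2P_2}{N_1}\le A=B\le1+\frac{P_1+(1+2\tau)P_2}{N}.$$

Because $N_1<N$, this is impossible for small $P_2$. In that case $q=0$, which was treated above. ∎

### D. When jDF Is Optimal

No non-Gaussian choice in (1) improves on $D_{jDF}$. Indeed, as in (8), the two channel informations are at most $\frac12\log G_1$ and $\frac12\log G_2$ for a common $\kappa$. Lemma 4.1 with $m=1$, $Q=Z$ and a constant $Y$ then gives $1/D\le A(\kappa,0)$. The bound $\frac12\log(1/D)\le I(S;Z)$ gives $1/D\le B(\kappa,0)$. The next theorem therefore determines exactly when the main theorem of [7] is tight for this model.

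**Theorem 4.3.** *For the channel (4) and every $b$, with or without feedback, $D_{min}=D_{jDF}$ if and only if*

$$\kappa_0\,G_1(\kappa_0)^{b-1}G_2(\kappa_0)\ \ge\ \tau.\tag{19}$$

*If (19) fails, adDF achieves a distortion strictly below $D_{jDF}$.*

*Proof.* Put $\Lambda=(1+s)\kappa_0G_1(\kappa_0)^{b-1}G_2(\kappa_0)N/N_1$, so that (19) reads $\Lambda\ge sN/N_2$. We use the coordinates

$$y=\log\frac J{J_0},\qquad r=\log\Big(1+\frac qN\Big)\ge0,\qquad x=\frac{2P_2(\kappa-\kappa_0)}{NG_2(\kappa_0)},$$

whose origin is the jDF operating point. The conditions $J\le A$ and $J\le B$ are $\Phi_1\le0$ and $\Phi_2\le0$, where

$$\Phi_1=\log\frac{J+s(1+q/N_2)^{-b}}{(1+s)G_1^b},\qquad \Phi_2=\log J+br-b\log G_2.$$

Both functions are convex in $(y,r,x)$. This is because $\log G_1$ and $\log G_2$ are concave in $\kappa$, the function $\log(1+q/N_2)=\log((Ne^r-N_1)/N_2)$ is concave in $r$, and a sum of log-convex functions is log-convex. By (6), $J_0+s=(1+s)G_1(\kappa_0)^b$. The differentials at the origin are thus the linear forms

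$$(J_0+s)\,d\Phi_1=J_0y-\frac{sN}{N_2}\,br+\Lambda bx,\qquad d\Phi_2=y+br-bx.\tag{20}$$

Suppose that (19) holds. Then $\kappa_0>0$, so $\Phi_1=\Phi_2=0$ at the origin. By convexity, both forms in (20) are nonpositive wherever $\Phi_1,\Phi_2\le0$. Adding $\Lambda$ times the second to the first gives

$$(J_0+\Lambda)y+\Big(\Lambda-\frac{sN}{N_2}\Big)br\le0,$$

so $y\le0$. Thus $J^*=J_0$, and Theorem 4.1 shows that jDF is optimal.

Suppose that (19) fails. For each inequality in (13), take the logarithm of its left-hand side divided by its right-hand side. These two functions are nonpositive at the origin, and their differentials are given by (20) with $br$ replaced by $\lambda r$. Since $\Lambda<sN/N_2$, there are $r,x>0$ with

$$\lambda r<bx\qquad\text{and}\qquad\Lambda bx<\frac{sN}{N_2}\lambda r.$$

A small step in the direction $(0,r,x)$ makes both inequalities in (13) strict, after which $J$ can be raised above $J_0$. Condition (12) holds near the origin, where $q,a,g\to0$, $t\to P_1-\kappa_0^2P_2>0$ and $u\to J_0-1>0$. Proposition 4.1 gives $D_{min}<1/J_0$. ∎

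## V. Comparison and Discussion of the Results

We begin with the cut-set bound used in [6], [7]. For the channel (4), it is $D_{min}\ge1/J_{cut}$, where

$$J_{cut}=\max_\kappa\min\{(1+s)G_1^b,\ G_2^b\}.$$

We always have $J^*<J_{cut}$. At a maximizer of (5), the first cut exceeds $A$, and the second exceeds $B$ if $q>0$. If $q=0$, then $\kappa=\kappa_0$ can be increased slightly to make both cuts exceed $J^*$. The cut-set bound is therefore never attained in the model of Section IV.

We turn to the refinements of jDF. In hjDF, pjDF and hpjDF, as in jDF itself, the destination decodes all the codewords that make up $X_1^n$. The following bound covers every scheme of this kind, whatever the relay does.

**Proposition 5.1.** *Let $J_d$ be defined as in (5), with $N_2$ replaced by $N$ in $A$. Consider codes for (4) with $n\to\infty$, in which $X_1^n$ takes at most $e^{O(n)}$ values and can be recovered from $Y^n$ with vanishing error probability. Their distortions satisfy $\liminf D\ge1/J_d$. If (19) fails, then $J_d<J^*$.*

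*Proof.* Fano's inequality and the Markov chain $X_1^n-(T^m,Y_1^n)-Y^n$ give $H(X_1^n|T^m,Y_1^n)=o(n)$. By (8),

$$I(S^m;X_1^n|T^m)\le I(X_1^n;Y_1^n|T^m)+o(n)\le\tfrac n2\log G_1+o(n).$$

Conditioning each output on the past noises shows that $h(Y^n|S^m,T^m)\ge\frac n2\log(2\pi eN)$. Define $q\ge0$ by $h(Y^n|S^m)=\frac n2\log(2\pi e(N+q))$. Then (10) holds, and $I(T^m;Y^n|S^m)\le\frac n2\log(1+q/N)$. Lemma 4.1 with $Q=X_1^n$ gives

$$1/D\le(1+s)G_1^b-s(1+q/N)^{-b}+o(1),$$

which proves the first claim.

If (19) fails, Theorems 4.1 and 4.3 give $J_0<J^*$. If $J_d$ is attained at $q=0$, then $J_d=J_0<J^*$. Otherwise, at its maximizer, $A>J_d$ and $B\ge J_d$. A slightly smaller $q$ makes both exceed $J_d$. ∎

Thus, when Theorem 4.2 applies and (19) fails, adDF is optimal and all four schemes of [7] are strictly suboptimal. Table I shows one example on each side of (19). Both satisfy (14). In the first row, $\kappa_0=3/4$ and jDF is optimal. In the second, the maximum in (5) is at $\kappa\approx0.027$ and $q\approx1.06$.

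**Table I.** Distortions for $b=1$, $\rho^2=3/4$ and $P_1=N_1=N_2=1$.

| $P_2$ | jDF | Bound $1/J_d$ of Proposition 5.1 | $D_{min}$ (adDF) | Cut-set bound |
|---|---|---|---|---|
| 1 | 0.364 | 0.364 | 0.364 | 0.333 |
| 16 | 0.200 | 0.164 | 0.154 | 0.125 |

Finally, consider the channel of [6], [7],

$$Y_1=\sqrt\alpha\,X_1+Z_1',\qquad Y=X_1+\sqrt\beta\,X_2+Z',\tag{21}$$

with $\alpha,\beta>0$ and independent unit-variance Gaussian noises. For $\omega>1$, let $\mathcal C_\omega$ be the channel (4) with $N_1=1/\omega$, $N_2=1-1/\omega$ and relay power $\beta P_2$. Let $J^*(\omega)$ be its value of (5).

**Corollary 5.1.** *For the sources of Section IV and the channel (21) with $b=1$:*

1. *$D_{min}\ge1/J^*(1+\alpha)$, with or without feedback. With feedback, equality holds if $\mathcal C_{1+\alpha}$ satisfies (14).*
2. *Without feedback, if $\alpha>1$ and $\mathcal C_\alpha$ satisfies (14), then*
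$$\frac1{J^*(1+\alpha)}\le D_{min}\le\frac1{J^*(\alpha)}\le\Big(1+\frac1\alpha\Big)\frac1{J^*(1+\alpha)}.$$
3. *If $\alpha>1$ and $\mathcal C_\alpha$ violates (19), then adDF is strictly better than jDF.*

*Proof.* The first part uses the classical feedback reduction [1]. With feedback, the relay can form

$$\tilde Y_1=\frac{\sqrt\alpha\,Y_1+Y-\sqrt\beta\,X_2}{1+\alpha}=X_1+\tilde Z_1.$$

The noises $\tilde Z_1$ and $Z'-\tilde Z_1$ are independent, with variances $1/(1+\alpha)$ and $\alpha/(1+\alpha)$. Given $X_2$, the pairs $(Y_1,Y)$ and $(\tilde Y_1,Y)$ determine each other. So (21) with feedback is equivalent to $\mathcal C_{1+\alpha}$ with feedback, and Theorems 4.1 and 4.2 apply. Removing feedback cannot reduce the distortion.

The conditions of Theorem 3.1 and of jDF depend only on the two marginal channels. Up to scaling, these are the same for (21) and $\mathcal C_\alpha$. Theorem 4.2 then gives $D_{min}\le1/J^*(\alpha)$, and Theorem 4.3 gives the third part.

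For the remaining inequality, note that $B$ does not depend on $\omega$, while $A=1+(1+s)\omega P'+sq/(N_2+q)$. Passing from $\omega=1+\alpha$ to $\omega=\alpha$ multiplies the middle term by $\alpha/(1+\alpha)$ and does not decrease the other two. ∎

## VI. Conclusion

We have extended joint source-channel decode-and-forward by adding analog transmission at both the source terminal and the relay. For the degraded Gaussian relay channel with Gaussian side information at the relay only, we proved a lower bound on distortion that the new scheme attains at matched bandwidth above the threshold (14). For every bandwidth ratio, we also identified exactly when jDF is optimal in this model.

The minimum distortion remains undetermined for intermediate relay powers below the threshold, and for $b\ne1$ when (19) fails. For the independent-noise channel without feedback, we have determined it only to within the factor $1+1/\alpha$, under the conditions of Corollary 5.1.
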